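\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\rd}{\mathbb{R}^{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{On a maximal inequality for shifted Brownian paths and the boundedness of flows with singular drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a maximal inequality for $\int_0^T f(t,B_t+y_t)\,dt$, where $B$ is a Brownian motion in $\rd$, $f\in L^l(0,T;L^q(\rd))$ with $\frac1l+\frac dq=1$ and $d<q<\infty$, and the supremum is taken over all continuous paths $y$ whose variation is below a given bound. It is a form of Krylov's estimate that needs no adaptedness. We apply it to the almost everywhere stochastic flow of an SDE with additive noise and divergence-free drift in $L^1(0,T;W^{1,p}(\rd))\cap L^l(0,T;L^q(\rd))$, $d\ge2$. Leaving aside the single pair $(l,q)=(\infty,d)$, the flow is almost surely locally essentially bounded in the initial point, for every such drift, if and only if $p>d$ or $\frac1l+\frac dq\le1$. The energy class $L^2(0,T;H^1(\mathbb R^3))$ lies on the critical line and is covered.

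\medskip
\textit{MSC2020 subject classifications: 60E15, 60H10, 60H50}
\end{abstract}

\section{Introduction}

Let $(\Omega,\mathcal F,\PP)$ be a complete probability space carrying a standard Brownian motion $\{B_t\}_{t\in[0,T]}$ in $\rd$. Krylov's estimate \cite{Kr} bounds the expected integral of a singular function along $B+y$ when $y$ is an adapted process of finite variation. Here we allow $y$ to be chosen after the whole Brownian path has been seen. We write $V(y)$ for the total variation of $y$ on $[0,T]$, $\|\cdot\|_{l,q}$ for the norm of $L^l(0,T;L^q(\rd))$, and $q'=q/(q-1)$.

\begin{defn}
For a Borel function $f:[0,T]\times\rd\to[0,\infty]$ and $R>0$, let
\[
S_R(f)=\sup\left\{\int_0^T f(t,B_t+y_t)\,dt:\ y\in C([0,T],\rd),\ V(y)\le R\right\}.
\]
No restriction is placed on $y_0$.
\end{defn}

Our maximal inequality is the following.

\begin{thm}\label{thm:max}
Let $d\ge1$, $d<q<\infty$ and $\frac1l+\frac dq=1$. There is a constant $K=K(d,q)$ such that for every Borel $f\ge0$ and every $R\ge\sqrt T$,
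\[
\E S_R(f)\le K\|f\|_{l,q}R^{d/q},\qquad
\PP\left(S_R(f)>4K\|f\|_{l,q}R^{d/q}\right)\le \exp\left(-\frac{R^2}{2T}\right).
\]
\end{thm}

We deduce it from a statement about margins, Theorem \ref{thm:margin}. If $d<q<\infty$ and $y$ is any continuous process on $\Omega$, adapted or not, then the laws $\rho_t$ of $B_t+y_t$ satisfy
\[
\int_0^T\|\rho_t\|_{q'}^{q/d}\,dt\le C\left(\E V(y)+\sqrt T\right).
\]
The integrand has the dimension of an inverse length. So confining a Brownian particle to a region of size $r$ costs variation at a rate of order $1/r$, even for a controller who knows the future.

The question behind these results concerns the equation
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+dB_t .
\end{equation}
Liu and Xi \cite{LX} study divergence-free $b\in L^1(0,T;W^{1,p}(\rd))\cap L^l(0,T;L^q(\rd))$ with $d\ge3$ and $\frac2l+\frac dq\in[1,2)$. From the kernel bound of Qian and Xi \cite{QX} they derive a stretched exponential tail for $\sup_t|X_t(x)-x|$ at each initial point $x$, for smooth approximations of $b$. They then construct an almost everywhere stochastic flow for which $\sup_t|X_t(x)|$ is locally in $L^k$ as a function of $x$, for every finite $k$. We ask whether one can take $k=\infty$. In other words, does the noise control all particles at once, or only each particle separately?

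The answer, Theorem \ref{thm:flow}, is governed by a line that runs through the middle of their range. Let $d\ge2$ and $(l,q)\ne(\infty,d)$. If $p>d$ or $\frac1l+\frac dq\le1$, then
\[
\esssup_{x\in\rd}\sup_{t\in[0,T]}|X_t(x)-x|
\]
is finite and has a Gaussian tail, with the same rate as the supremum of $|B|$. In all other cases there is a drift in the class for which, almost surely, the solution from some random initial point explodes and the flow is essentially unbounded near that point. The class $L^2(0,T;H^1(\mathbb R^3))\subset L^2(0,T;L^6(\mathbb R^3))$, singled out in \cite{LX}, lies exactly on the line $\frac1l+\frac dq=1$. For Leray--Hopf solutions of the Navier--Stokes equations, boundedness also follows from the $L^1_tL^\infty_x$ estimate of \cite{FGT}, which uses the equation. Our result shows that the energy class alone is enough.

The positive part uses neither the divergence nor the Sobolev condition. Theorem \ref{thm:all} shows that for any Borel drift in $L^l(0,T;L^q(\rd))$ with $\frac1l+\frac dq=1$ and $d<q<\infty$, almost surely, (\ref{eq:sde}) can be solved path by path from every initial point, and the displacements of all its solutions obey one common bound. We make no claim about uniqueness or adaptedness of these solutions, and we do not settle the case $(l,q)=(\infty,d)$.

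For $\frac2l+\frac dq<1$, Krylov and R\"ockner \cite{KR} proved strong well-posedness, and Fedrizzi and Flandoli \cite{FF} obtained a H\"older continuous flow. Estimates that hold simultaneously for a family of shifts $y$ go back to Davie \cite{Da} and to Catellier and Gubinelli \cite{CG}. Anzeletti, L\^e and Ling \cite{ALL} proved such estimates for shifts of finite variation, again for $\frac2l+\frac dq<1$. The condition $\frac1l+\frac dq\le1$ was introduced by Krylov \cite{Kr}, who used it to construct weak solutions from a fixed point. His estimate allows a variable diffusion matrix, but it rests on It\^o's formula and requires $y$ to be adapted. When $q<l$, which on the critical line means $q<d+1$, it also requires the larger norm of $L^q_xL^l_t$. Galeati \cite{Ga} gave another approach to weak existence. Butkovsky and Gallay \cite{BG} treated fractional and L\'evy noise by stochastic sewing, for adapted shifts and under a condition that reduces to $\frac1l+\frac dq<1$ in the Brownian case. Theorem \ref{thm:max} holds on the critical line itself, for all shifts at once, with the usual order of integration for every $q\in(d,\infty)$.

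Beyond that line, weak existence can fail for compressible drifts \cite{Kr,BG}. For divergence-free drifts it persists in the range $\frac2l+\frac dq<2$; see Zhang and Zhao \cite{ZZ}. Theorem \ref{thm:flow} shows that this gain is lost once all initial points are considered together. Explosion from random initial points is known as lack of strong completeness, and has been studied for smooth coefficients whose behaviour degenerates at infinity \cite{LiS,LeS,CES}. Our example is a small moving saddle. Moving divergence-free profiles were used to transport singularities by Albritton and Dong \cite{AD}.

In Section 2 we prove Theorem \ref{thm:max}. In place of It\^o's formula we condition $B_t+y_t$ on the \emph{future} increments of $B$, and show that a certain convex functional of this conditional law decreases in time, up to the variation of $y$. The size of the decrease controls the distance from $\rho_t$ to a Gaussian convolution. Comparing a law with such a convolution is an idea from \cite{FP,DR}. A covering lemma then sums over all scales, which is what allows us to reach the critical line. Section 3 contains the application to SDEs.

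\section{Maximal Inequality}

Throughout this section $d<q<\infty$. We fix exponents $\beta$ and $\theta$ with
\begin{equation}\label{eq:exp}
1<\beta<\min\left(2,q',\frac qd\right),\qquad \frac{\beta d}{q}<\theta<1 .
\end{equation}
Constants depend only on $d$ and $q$. In the first two subsections, $y$ is a continuous $\rd$-valued process on $\Omega$ with $\E V(y)<\infty$, $Z=B+y$, and $\rho_t$ is the law of $Z_t$. In the lemmas we take $T=1$. Enlarging $\Omega$, we extend $B$ to a Brownian motion on $[0,2]$, and we put $y_t=y_1$ for $t\in[1,2]$.

\subsection{A convex functional of the conditional laws}

Let $\phi(x)=c_d(1+|x|^2)^{-(d+2)/2}$ have integral one. We also write $\phi(r)$ for its value on the sphere of radius $r$. It has a finite first moment, and $\nabla\log\phi$ is bounded and Lipschitz. Since $\max(|x|,|x-z|)\ge(|x|+|z|)/3$, we have
\begin{equation}\label{eq:product}
\phi(x)\phi(x-z)\le C\phi(|x|+|z|)\big(\phi(x)+\phi(x-z)\big).
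\end{equation}
Put $\phi_k(x)=2^{kd}\phi(2^kx)$, and for a probability measure $\mu$ on $\rd$ define
\[
H_k(\mu)=2^{-kd(\beta-1)}\|\mu*\phi_k\|_\beta^\beta,\qquad H(\mu)=\sum_{k\ge0}2^{-k}H_k(\mu).
\]
The functional $H$ is convex and translation invariant, and $0\le H\le2\|\phi\|_\beta^\beta$. Each term $2^{-k}H_k$ is Lipschitz for the transport distance, with a constant independent of $k$. Our first lemma says that the whole sum is Lipschitz too.

\begin{lem}\label{lem:lip}
There is a constant $L$ such that, for any random vectors $\xi,\xi'$ with laws $\mu,\mu'$,
\[
|H(\mu)-H(\mu')|\le L\,\E|\xi-\xi'| .
\]
\end{lem}

\begin{proof}
We may assume $\E|\xi-\xi'|<\infty$. Let $\mu_u$ be the law of $\xi_u=\xi+u(\xi'-\xi)$. The map $u\mapsto\mu_u*\phi_k=\E\phi_k(\cdot-\xi_u)$ is $C^1$ with values in $L^\beta$, and
\[
2^{-k}\frac{d}{du}H_k(\mu_u)=-\beta\,\E\big[(\xi'-\xi)\cdot I_k(\mu_u,\xi_u)\big],
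\]
where
\[
I_k(\mu,z)=2^{-k-kd(\beta-1)}\int(\mu*\phi_k)^{\beta-1}(x)\,\nabla\phi_k(x-z)\,dx .
\]
It suffices to bound $\sum_k|I_k(\mu,z)|$ uniformly in $\mu$ and $z$. By translation we take $z=0$.

Let $g(x)=\int\phi(x-2^k\zeta)\,\mu(d\zeta)$. Changing variables and then integrating by parts gives
\[
I_k=\int g^{\beta-1}\nabla\phi\,dx=-(\beta-1)\int g^{\beta-2}\phi\,\nabla g\,dx .
\]
Adding $\beta-1$ times the first expression to the second, we get
\begin{align*}
\beta I_k&=(\beta-1)\int g^{\beta-2}(g\nabla\phi-\phi\nabla g)\,dx\\
&=(\beta-1)\iint g(x)^{\beta-2}\phi(x)\phi(x-2^k\zeta)\big[\nabla\log\phi(x)-\nabla\log\phi(x-2^k\zeta)\big]\,dx\,\mu(d\zeta).
\end{align*}
The bracket is bounded by $C\min(1,2^k|\zeta|)$. Let $m(\zeta)=\mu(\{\zeta':|\zeta'|\le|\zeta|\})$. Then $g(x)\ge m(\zeta)\phi(|x|+2^k|\zeta|)$. Using $\beta<2$ and (\ref{eq:product}), we obtain
\begin{align*}
|I_k|&\le C\iint m(\zeta)^{\beta-2}\min(1,2^k|\zeta|)\,\phi(|x|+2^k|\zeta|)^{\beta-1}\big(\phi(x)+\phi(x-2^k\zeta)\big)\,dx\,\mu(d\zeta)\\
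&\le C\int m(\zeta)^{\beta-2}\min(1,2^k|\zeta|)\,\phi(2^k|\zeta|)^{\beta-1}\,\mu(d\zeta).
\end{align*}
The series $\sum_k\min(1,2^kr)\phi(2^kr)^{\beta-1}$ is bounded uniformly in $r\ge0$. Moreover $\mu(m\le u)\le u$ for $u\in[0,1]$, so $\int m^{\beta-2}d\mu\le\int_0^1u^{\beta-2}du<\infty$. This gives the required bound.
\end{proof}

The next lemma is the only place in the proof of Theorem \ref{thm:margin} where the independence of Brownian increments is used. Let $\gamma_h$ denote the density of $B_h$.

\begin{lem}\label{lem:gap}
There is a finite measure $w$ on $[0,2]$, of total mass $\|w\|\le C(\E V(y)+1)$, with the following property. For $0\le s<t\le2$ there is a probability measure $\nu$ such that $\tilde\rho=\nu*\gamma_{t-s}$ satisfies, for all $k\ge0$ and $0<\delta\le1$,
\begin{multline*}
\big\|\big(\rho_s*\phi_k-(1+\delta)\tilde\rho*\phi_k\big)_+\big\|_\beta^\beta
+\big\|\big(\tilde\rho*\phi_k-(1+\delta)\rho_s*\phi_k\big)_+\big\|_\beta^\beta\\
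\le C\delta^{-1}2^{k+kd(\beta-1)}w([s,t]).
\end{multline*}
\end{lem}

\begin{proof}
Let $\mathcal G_t=\sigma(B_u-B_t:t\le u\le2)$, and let $\pi_t$ be a regular conditional law of $Z_t$ given $\mathcal G_t$. Define
\[
G(t)=L\,\E V(y|_{[0,t]})-\E H(\pi_t).
\]
Fix $s<t$. The increment $\Delta=B_t-B_s$ is $\mathcal G_s$-measurable and independent of $\mathcal G_t$, and $\mathcal G_t\subset\mathcal G_s$. Let $\pi'$ and $\pi''$ be the conditional laws of $Z_s+\Delta$ given $\mathcal G_s$ and given $\mathcal G_t$, respectively. Then $\pi'$ is the translate of $\pi_s$ by $\Delta$, so $H(\pi')=H(\pi_s)$. Since $Z_t-(Z_s+\Delta)=y_t-y_s$, Lemma \ref{lem:lip}, applied conditionally on $\mathcal G_t$, gives $\E|H(\pi'')-H(\pi_t)|\le L\,\E|y_t-y_s|$. Therefore
\[
\E H(\pi')-\E H(\pi'')\le G(t)-G(s).
\]

For $u,v>0$ let $\Psi(u,v)=u^\beta-v^\beta-\beta v^{\beta-1}(u-v)\ge0$. As $\pi''*\phi_k(x)=\E[\pi'*\phi_k(x)\,|\,\mathcal G_t]$, the last inequality reads
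\begin{equation}\label{eq:gap}
\sum_{k\ge0}2^{-k-kd(\beta-1)}\,\E\int\Psi\big(\pi'*\phi_k(x),\pi''*\phi_k(x)\big)\,dx\le G(t)-G(s).
\end{equation}
In particular $G$ is nondecreasing. Extend it as a constant on each side of $[0,2]$ and let $w$ be its Stieltjes measure. Then $G(t)-G(s)\le w([s,t])$ and $\|w\|\le L\,\E V(y)+2\|\phi\|_\beta^\beta$.

By Taylor's formula, $\Psi(u,v)\ge\frac12\beta(\beta-1)|u-v|^2\max(u,v)^{\beta-2}$. If $u>(1+\delta)v$ or $v>(1+\delta)u$, then $|u-v|\ge\frac\delta2\max(u,v)$. Hence
\[
\big(u-(1+\delta)v\big)_+^\beta+\big(v-(1+\delta)u\big)_+^\beta\le C\delta^{-1}\Psi(u,v),
\]
and the left side is a convex function of $(u,v)$. Insert this in the $k$-th term of (\ref{eq:gap}), replace $x$ by $x+\Delta$ in the integral, and apply Jensen's inequality. It remains to compute two expectations. The first is
\[
\E[\pi'*\phi_k(x+\Delta)]=\E[\pi_s*\phi_k(x)]=\rho_s*\phi_k(x).
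\]
For the second, let $\nu$ be the law of $Z_s+\Delta$. Since $\pi''$ is independent of $\Delta$ and has mean $\nu$,
\[
\E[\pi''*\phi_k(x+\Delta)]=\nu*\gamma_{t-s}*\phi_k(x). \qedhere
\]
\end{proof}

We now use this to compare two scales of the same margin. Put $\psi_k=\phi_k*\phi_k$ and
\begin{equation}\label{eq:W}
W_i(t)=2^iw([t,t+4^{-i}]),\qquad t\in[0,1],\ i\ge0 .
\end{equation}

\begin{lem}\label{lem:step}
There is a constant $C_1\ge1$ such that the following holds. Let $a\in\{\beta,q'\}$, $t\in[0,1]$ and $0<\delta\le1$, and let $0\le i\le k\le k'$ be integers with $2^{k-i}\ge C_1/\delta$. Then
\[
\|\rho_t*\psi_{k'}\|_a\le(1+\delta)^3\|\rho_t*\psi_k\|_a+C\delta^{-1}2^{k'd(1-1/a)}\big(2^{k'-i}W_i(t)\big)^{1/\beta}.
\]
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:gap} on $[t,t+h]$ with $h=4^{-i}$. By Young's inequality, $\|e*\phi_j\|_a\le C2^{jd(1/\beta-1/a)}\|e\|_\beta$ for any function $e$. Convolving once more with $\phi_j$ therefore gives, for $j\ge0$,
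\[
\|\rho_t*\psi_j\|_a\le(1+\delta)\|\tilde\rho*\psi_j\|_a+E_j,\qquad
\|\tilde\rho*\psi_j\|_a\le(1+\delta)\|\rho_t*\psi_j\|_a+E_j,
\]
where $E_j=C\delta^{-1}2^{jd(1-1/a)}(2^{j-i}W_i(t))^{1/\beta}$ is nondecreasing in $j$.

Since $|\nabla\gamma_h|\le Ch^{-1/2}\gamma_{2h}$, we have $\|\nabla\tilde\rho\|_a\le C2^i\|\tilde\rho*\gamma_h\|_a\le C2^i\|\tilde\rho\|_a<\infty$. The first moment of $\psi_k$ is $C2^{-k}$. So, for a suitable $C_1$,
\[
\|\tilde\rho-\tilde\rho*\psi_k\|_a\le\tfrac12C_12^{i-k}\|\tilde\rho\|_a\le\tfrac\delta2\|\tilde\rho\|_a .
\]
It follows that $\|\tilde\rho*\psi_{k'}\|_a\le\|\tilde\rho\|_a\le(1+\delta)\|\tilde\rho*\psi_k\|_a$. Combine this with the first inequality above for $j=k'$ and the second for $j=k$.
\end{proof}

\subsection{Integrability of the margins}

For each single $k$, Fubini's theorem gives $2^k|\{t:W_k(t)\ge1\}|\le\|w\|$, where $|\cdot|$ is Lebesgue measure. These bounds cannot be summed over $k$. The following deterministic lemma shows that they can be summed if we keep only those times for which almost all coarser scales are heavy as well.

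\begin{lem}\label{lem:cover}
Let $w$ be any finite measure on $[0,2]$, define $W_i$ by (\ref{eq:W}), and let $J\ge0$. Let $A_k$ be the set of $t\in[0,1]$ such that $W_k(t)\ge1$, and $W_i(t)<3$ for at most $J$ indices $i\in\{0,\dots,k\}$. Then
\[
\sum_{k\ge0}2^k|A_k|\le32(J+2)\|w\| .
\]
\end{lem}

\begin{proof}
It suffices to bound the sum over $k\le k_0$ for an arbitrary $k_0$. For $t\in\bigcup_{k\le k_0}A_k$, let $k(t)$ be the largest $k\le k_0$ with $t\in A_k$. Then $\sum_{k\le k_0}2^k1_{A_k}(t)\le2\cdot2^{k(t)}$. Let $i(t)\ge0$ be the smallest index such that $W_j(t)\ge1$ for all $i(t)\le j\le k(t)$. Put
\[
F_i=\{t:i(t)=i\},\qquad U_i=\bigcup_{t\in F_i}[t,t+4^{-i}].
\]

Step 1: We show that $\int_{F_i}2^{k(t)}dt\le16\,w(U_i)$. We may assume $F_i\neq\emptyset$. For $t\in F_i$,
\begin{equation}\label{eq:heavy}
w([t,t+h])\ge\tfrac12\sqrt h\qquad\text{whenever }4^{-k(t)}\le h\le4^{-i}.
\end{equation}
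For $k=k_0,k_0-1,\dots,i$ in turn, choose a maximal set of points $t\in F_i$ with $k(t)=k$ that are at distance at least $4^{-k}$ from one another and from the points already chosen. This produces a finite set $\Pi=\{t_1<\dots<t_N\}$ with $t_{n+1}-t_n\ge4^{-k(t_n)}$. By maximality, every $t\in F_i$ satisfies $\operatorname{dist}(t,\Pi)\le4^{-k(t)}\le4^{-i}$.

Let $h_n=\min(t_{n+1}-t_n,4^{-i})$ for $n<N$, and $h_N=4^{-i}$. Then
\[
\int_{F_i}2^{k(t)}dt\le\int_{\{\operatorname{dist}(t,\Pi)\le4^{-i}\}}\frac{dt}{\sqrt{\operatorname{dist}(t,\Pi)}}\le4\sum_{n=1}^N\sqrt{h_n}\le8\sum_{n=1}^Nw([t_n,t_n+h_n]).
\]
Here the term $n=N$ accounts for the two unbounded components of $\mathbb R\setminus\Pi$, and the last step is (\ref{eq:heavy}). The intervals $[t_n,t_n+h_n]$ lie in $U_i$ and cover each point at most twice, which proves the claim.

Step 2: We show that a point $u$ lies in at most $J+2$ of the sets $U_i$. Let $i^*$ be the largest index with $u\in U_{i^*}$, and choose $t^*\in F_{i^*}$ with $t^*\le u\le t^*+4^{-i^*}$. Suppose that $1\le i<i^*$ and $u\in U_i$, and choose $t\in F_i$ with $t\le u\le t+4^{-i}$. Then
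\[
[t^*,t^*+4^{-i}]\subset[t^*,u]\cup[u,u+4^{-i}]\subset[t^*,t^*+4^{-(i^*-1)}]\cup[t,t+4^{-(i-1)}].
\]
By the definition of $i(\cdot)$, we have $W_{i^*-1}(t^*)<1$ and $W_{i-1}(t)<1$. Hence the right side has $w$-measure less than $2^{-(i^*-1)}+2^{-(i-1)}\le3\cdot2^{-i}$, that is, $W_i(t^*)<3$. Since $i<i^*\le k(t^*)$ and $t^*\in A_{k(t^*)}$, there are at most $J$ such $i$. The indices $0$ and $i^*$ add at most two more.

Summing Step 1 over $i$ and using Step 2 finishes the proof.
\end{proof}

We can now prove the estimate on the margins. If $\rho_t$ has no density we set $\|\rho_t\|_{q'}=\infty$.

\begin{thm}\label{thm:margin}
Let $d<q<\infty$ and $T>0$, and let $y$ be any continuous $\rd$-valued process on $\Omega$. The laws $\rho_t$ of $B_t+y_t$ satisfy
\[
\int_0^T\|\rho_t\|_{q'}^{q/d}\,dt\le C(d,q)\left(\E V(y)+\sqrt T\right).
\]
\end{thm}

\begin{proof}
We may assume $\E V(y)<\infty$ and, by Brownian scaling, $T=1$. Let $w$ be the measure of Lemma \ref{lem:gap}. Define
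\[
N_k(t)=\sum_Q\rho_t(Q)^\beta\le1,
\]
where the sum is over the half-open dyadic cubes of side $2^{-k}$. This quantity is nonincreasing in $k$. On such a cube $Q$ we have
\[
\rho_t*\psi_k\ge c2^{kd}\rho_t(Q),\qquad
\rho_t*\phi_k\le C2^{kd}\sum_{z\in\mathbb Z^d}\phi(z)\rho_t(Q+2^{-k}z).
\]
By the inequalities of Minkowski and Young, it follows that
\begin{equation}\label{eq:N}
c2^{kd(1-1/\beta)}N_k^{1/\beta}\le\|\rho_t*\psi_k\|_\beta,\qquad
\|\rho_t*\psi_k\|_a\le C2^{kd(1-1/a)}N_k^{1/\beta}\quad(a\in\{\beta,q'\}).
\end{equation}

Step 1: We bound the set of times at which $W_k$ and $N_k$ are both large. Fix an integer $j_*$ with $2^{j_*}\ge C_1$. For $j\ge j_*$, apply Lemma \ref{lem:step} with $a=\beta$, $\delta=1$, $k=i+j_*$ and $k'=i+j$. Together with (\ref{eq:N}), it gives
\[
N_{i+j}\le C2^{-jd(\beta-1)}N_i+C2^jW_i ,
\]
with $C$ independent of $i$ and $j$. Hence we can fix $j\ge1$ and $C_2\ge1$ such that
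\begin{equation}\label{eq:rec}
N_{i+j}(t)\le\tfrac14N_i(t)+C_2W_i(t)\qquad\text{for all }i\ge0,\ t\in[0,1].
\end{equation}
For $0<\eta\le1$ let
\[
A(k,\eta)=\{t\in[0,1]:W_k(t)\ge\eta,\ N_k(t)\ge12C_2\eta\}.
\]
Let $t\in A(k,\eta)$. If $i\le k$ and $W_i(t)<3\eta$, then $C_2W_i(t)\le\frac14N_k(t)\le\frac14N_i(t)$, so (\ref{eq:rec}) gives $N_{i+j}(t)\le\frac12N_i(t)$. Since $N_0\le1$ and $N_k(t)\ge\eta$, each residue class modulo $j$ contains at most $1+\log_2(1/\eta)$ such indices $i$. Lemma \ref{lem:cover}, applied to the measure $w/\eta$, now yields
\begin{equation}\label{eq:sum}
\sum_{k\ge0}2^k|A(k,\eta)|\le C\eta^{-1}\big(1+\log_2(1/\eta)\big)\|w\| .
\end{equation}

Step 2: We show that $\|\rho_t\|_{q'}$ can be large only on these sets. For $n\ge0$ put
\[
\delta_n=(n+2)^{-2},\qquad j_n=\lceil\log_2(C_1/\delta_n)\rceil,\qquad\eta_n=2^{-\theta n},
\]
and let $m_0=\max_n(j_n-n)<\infty$. We claim that there is a constant $M$ such that, for every integer $m\ge m_0$,
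\begin{equation}\label{eq:incl}
\{t\in[0,1]:\|\rho_t\|_{q'}>M2^{md/q}\}\subset\bigcup_{n\ge0}A(m+n-j_n,\eta_n).
\end{equation}
Let $t$ lie outside the union, and write $P_k=\|\rho_t*\psi_k\|_{q'}$. Fix $n\ge0$, and put $k=m+n$ and $i=k-j_n\ge0$. There are two cases.

If $N_i(t)<12C_2\eta_n$, then $N_{k+1}(t)<12C_2\eta_n$, and (\ref{eq:N}) gives $P_{k+1}\le C2^{kd/q}\eta_n^{1/\beta}$. Otherwise $W_i(t)<\eta_n$, and we apply Lemma \ref{lem:step} with $a=q'$, $\delta=\delta_n$ and $k'=k+1$. Since $2^{j_n}\le C(n+2)^2$, in both cases
\[
P_{m+n+1}\le(1+\delta_n)^3P_{m+n}+C2^{md/q}(n+2)^42^{-n(\theta/\beta-d/q)} .
\]
We have $\sum_n\delta_n<\infty$, $\theta/\beta>d/q$ by (\ref{eq:exp}), and $P_m\le C2^{md/q}$ by (\ref{eq:N}). Therefore $\sup_{k\ge m}P_k\le M2^{md/q}$ for some constant $M$. As $\rho_t*\psi_k\to\rho_t$ weakly and $q'>1$, the measure $\rho_t$ has a density obeying the same bound. This proves (\ref{eq:incl}).

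Step 3: By (\ref{eq:incl}) and (\ref{eq:sum}),
\begin{align*}
\int_0^1\|\rho_t\|_{q'}^{q/d}dt&\le C+C\sum_{m\ge m_0}2^m\big|\{t:\|\rho_t\|_{q'}>M2^{md/q}\}\big|\\
&\le C+C\sum_{n\ge0}2^{j_n-n}\sum_{i\ge0}2^i|A(i,\eta_n)|\\
&\le C+C\|w\|\sum_{n\ge0}(n+2)^32^{-(1-\theta)n}.
\end{align*}
The series converges because $\theta<1$, and $\|w\|\le C(\E V(y)+1)$.
\end{proof}

\subsection{Tail decay for the supremum}

We use two standard results. The first is the selection theorem \cite[Propositions 7.47 and 7.50]{BS}. If $F$ is a bounded Borel function on a product of two Polish spaces, then $\sup_yF(\cdot,y)$ is universally measurable, and for each $\varepsilon>0$ it is attained within $\varepsilon$ by a universally measurable map $y(\cdot)$.

The second is Borell's inequality \cite{Bo}. Let $\mathcal K$ be the set of absolutely continuous paths $h$ with $h_0=0$ and $\int_0^T|\dot h_t|^2dt\le1$. If a measurable set $A$ of paths has Wiener measure at least $\frac12$, then $A+r\mathcal K$ has inner Wiener measure at least $1-e^{-r^2/2}$, for every $r\ge0$.

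\begin{proof}[Proof of Theorem \ref{thm:max}]
The set $\{y:V(y)\le R\}$ is closed in $C([0,T],\rd)$, and $\int_0^Tf(t,B_t+y_t)dt$ is a Borel function of the pair of paths $(B,y)$. So for $n\ge1$ and $\varepsilon>0$ there is a process $y$, a function of the whole path $B$, with $V(y)\le R$ and
\[
\min(S_R(f),n)\le\varepsilon+\int_0^Tf(t,B_t+y_t)\,dt\qquad\text{a.s.}
\]
The conjugate exponent of $l$ is $q/d$. By H\"older's inequality and Theorem \ref{thm:margin},
\[
\E\min(S_R(f),n)\le\varepsilon+\int_0^T\|f(t,\cdot)\|_q\|\rho_t\|_{q'}dt\le\varepsilon+C\|f\|_{l,q}(R+\sqrt T)^{d/q}.
\]
Letting $\varepsilon\to0$ and $n\to\infty$ gives the first inequality.

Now regard $S_R(f)$ as a function on Wiener space. By the first inequality and Markov's inequality, the set $A=\{S_{2R}(f)\le4K\|f\|_{l,q}R^{d/q}\}$ has measure at least $\frac12$. If $h\in(R/\sqrt T)\mathcal K$, then $V(h)\le R$, and hence $S_R(f)(\omega+h)\le S_{2R}(f)(\omega)$ for every path $\omega$. Thus $S_R(f)\le4K\|f\|_{l,q}R^{d/q}$ on $A+(R/\sqrt T)\mathcal K$. Borell's inequality gives the second assertion.
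\end{proof}

\section{SDEs with singular drift}

In this section $b:[0,T]\times\rd\to\rd$ is a Borel function. We first bound all solutions of (\ref{eq:sde}) at once, and then turn to the almost everywhere flow.

\subsection{Supremum over all solutions}

\begin{defn}
Given $\omega\in\Omega$, a \emph{trajectory} is a continuous path $X$ on an interval $I\subset[0,T]$ such that, for all $s<t$ in $I$,
\[
\int_s^t|b(u,X_u)|\,du<\infty,\qquad X_t-X_s=\int_s^tb(u,X_u)\,du+B_t(\omega)-B_s(\omega).
\]
We let $D(\omega)$ be the supremum of $\int_I|b(u,X_u)|\,du$ over all intervals $I$ and all trajectories on $I$, with $\sup\emptyset=0$.
\end{defn}

One may restrict this supremum to compact intervals. It is then the supremum of a Borel function over the sections of a Borel set, so $D$ is measurable on the complete space $\Omega$.

\begin{thm}\label{thm:all}
Let $d\ge1$, $d<q<\infty$, $\frac1l+\frac dq=1$ and $\Lambda=\|b\|_{l,q}\in(0,\infty)$. Let $K$ be the constant of Theorem \ref{thm:max}.
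\begin{description}
\item[(1)] For every $\lambda\ge\max(\sqrt T,(5K\Lambda)^l)$,
\[
\PP(D>\lambda)\le\exp\left[-\frac1{2T}\left(\frac{\lambda}{5K\Lambda}\right)^{2q/d}\right].
\]
In particular, almost surely no trajectory explodes.
\item[(2)] Almost surely, for every $(s,x)\in[0,T)\times\rd$ there is a trajectory on $[s,T]$ with $X_s=x$.
\end{description}
\end{thm}

\begin{proof}
(1) Suppose $D(\omega)>\lambda$. Then there are a trajectory $X$ and times $s<t$ with $\int_s^t|b(u,X_u)|du=\lambda$. Let $y=X-B$ on $[s,t]$, and extend it as a constant on each side. Then $V(y)=\lambda$, and so
\begin{equation}\label{eq:stop}
S_R(|b|)\ge\lambda\qquad\text{for all }R\ge\lambda .
\end{equation}
Take $R=(\lambda/(5K\Lambda))^{q/d}$. The assumption on $\lambda$ gives $R\ge\lambda\ge\sqrt T$, and $\lambda>4K\Lambda R^{d/q}$. Theorem \ref{thm:max} now gives the bound.

(2) Choose continuous, compactly supported $b_n$ with $\sum_n\|b_n-b\|_{l,q}<\infty$. By Theorem \ref{thm:max}, almost surely $S_R(|b_n-b|)\to0$ for every integer $R\geq1$. Since $\E S_R(|b|)=o(R)$, almost surely $S_R(|b|)<R-1$ for some integer $R$. Fix such an $\omega$ and $R$. Then $S_R(|b_n|)<R$ for all large $n$.

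Given $(s,x)$, Peano's theorem provides a solution of $\dot y^n_t=b_n(t,B_t+y^n_t)$ on $[s,T]$ with $y^n_s=x-B_s$. Extend it as a constant to $[0,s]$. The argument for (\ref{eq:stop}), with $\lambda=R$, shows that $V(y^n)<R$ for large $n$. For these $n$ and every $m$,
\[
|y^n_v-y^n_u|\le\|b_m\|_\infty|v-u|+S_R(|b_n-b_m|).
\]
So the $y^n$ are equicontinuous, and a subsequence converges uniformly to some $y$ with $V(y)\le R$. Finally,
\begin{multline*}
\int_s^T|b_n(t,B_t+y^n_t)-b(t,B_t+y_t)|\,dt\le S_R(|b_n-b_m|)+S_R(|b_m-b|)\\
+\int_s^T|b_m(t,B_t+y^n_t)-b_m(t,B_t+y_t)|\,dt .
\end{multline*}
Let $n\to\infty$ along the subsequence, and then let $m\to\infty$. This shows that $X=B+y$ is a trajectory on $[s,T]$.
\end{proof}

\begin{rem}
The exponent $2q/d$ is the one that appears in the kernel bound of \cite{QX} for a single initial point. It cannot be increased in (1). Let $T=1$, $\lambda\ge1$ and $r=\lambda^{-q/d}$, and let $U$ be a smooth compactly supported field equal to $e_1$ on the unit ball. For $d\ge2$ it can be taken divergence-free. The drift $b(t,x)=2\lambda U((x-2\lambda te_1)/r)$ has a norm $\|b\|_{l,q}$ that does not depend on $\lambda$. On the event $\sup_t|B_t|<r$, the path $2\lambda te_1+B_t$ is a trajectory and $D\ge2\lambda$. This event has probability at least $\exp(-C\lambda^{2q/d})$.
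\end{rem}

\subsection{Boundedness of the almost everywhere flow}

Following \cite{LX}, a measurable family $X_t(\omega,x)$ is an \emph{almost everywhere stochastic flow} of (\ref{eq:sde}) if two conditions hold. First, for almost every $(\omega,x)$ the path $t\mapsto X_t(\omega,x)$ is a trajectory on $[0,T]$ starting at $x$. Second, almost surely the image of Lebesgue measure under $X_t(\omega,\cdot)$ has a density bounded by one. By the second condition, changing $b$ on a null set does not affect the notion.

We now construct the drift that shows the limit of Theorem \ref{thm:all}. A divergence-free field cannot attract a set of positive volume, but a strong saddle holds on to some particle, which depends on the future of the noise. We send such a saddle to infinity.

\begin{prop}\label{prop:blow}
Let $d\ge2$ and $l,q\in[1,\infty]$ with $\frac1l+\frac dq>1$. There is a divergence-free field $b$ with the following properties.
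\begin{description}
\item[(i)] It is smooth and compactly supported on $[0,T']\times\rd$ for each $T'<T$.
\item[(ii)] It belongs to $L^l(0,T;L^q(\rd))$, and to $L^1(0,T;W^{1,p}(\rd))$ for every $1\le p\le d$.
\item[(iii)] Almost surely there is a trajectory on $[0,T)$ with $|X_t|\to\infty$ as $t\uparrow T$.
\end{description}
\end{prop}

\begin{proof}
Step 1: We define $b$. Note that $q<\infty$. Choose $\frac12<a'<a<1$ with $\frac1l+\frac{a'd}q>1$, and choose $0<\varepsilon<1-a$. Write $\tau=T-t$ and $\tau_0=\min(T,e^{-1})$. For $0<\tau<\tau_0$ put
\[
c(t)=e_1\log|\log\tau|,\qquad v(t)=\frac1{\tau|\log\tau|},\qquad\kappa(t)=\tau^{-2a-\varepsilon},
\]
so that $\dot c=ve_1$.

If $U(z)$ is a divergence-free polynomial field, homogeneous of degree $n$, and $\chi$ is a smooth function, define
\[
\mathcal E(\chi,U)_i=\frac1{n+d-1}\sum_{j=1}^d\partial_j\big(\chi\,(U_iz_j-U_jz_i)\big).
\]
This field is divergence-free by antisymmetry. By Euler's identity it equals $U$ on any open set where $\chi=1$. Let $\chi_0$ be smooth on $\mathbb R$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set
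\[
\chi_1(t,z)=\chi_0\left(1+\frac{\log(|z|/\tau^a)}{(a-a')|\log\tau|}\right),\qquad\chi_2(t,z)=\chi_0(|z|/\tau^a).
\]
With the saddle $U(z)=((d-1)z_1,-z_2,\dots,-z_d)$, we define
\[
b(t,c(t)+z)=v(t)\,\mathcal E(\chi_1,e_1)(z)+\kappa(t)\,\mathcal E(\chi_2,U)(z).
\]
We multiply this by a smooth function of time that vanishes for $\tau\ge\frac34\tau_0$ and equals one for $t\ge t_0:=T-\frac12\tau_0$. Then (i) holds, and
\begin{equation}\label{eq:core}
b(t,c(t)+z)=\dot c(t)+\kappa(t)U(z)\qquad\text{for }t\ge t_0,\ |z|<\tau^a .
\end{equation}

Step 2: We check (ii). The field $b(t,\cdot)$ is supported in a ball of radius $2\tau^{a'}$, and $|b|\le C(v+\kappa\tau^a)\le C\tau^{-1}$. Hence $\|b(t,\cdot)\|_r\le C\tau^{-1+a'd/r}$ for every $r\in[1,\infty)$. This gives $b\in L^l(0,T;L^q)$ and $b\in L^1(0,T;L^d)$.

The gradient of $\mathcal E(\chi_1,e_1)$ is supported in $\tau^a\le|z|\le\tau^{a'}$, where it is bounded by $C/(|z||\log\tau|)$. The gradient of $\mathcal E(\chi_2,U)$ is bounded and supported in $|z|\le2\tau^a$. Therefore
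\[
\|\nabla b(t,\cdot)\|_d\le C\tau^{-1}|\log\tau|^{-2+1/d}+C\tau^{-a-\varepsilon},
\]
which is integrable in time. The case $p<d$ follows from H\"older's inequality on the support.

Step 3: We check (iii). Fix $h$ with $\frac a{2a+\varepsilon}<h<\frac12$, and an $\omega$ for which $B$ is $h$-H\"older continuous. Let $\Gamma(t)=\int_{t_0}^t\kappa(u)du$, which tends to infinity as $t\uparrow T$. For $t\in[t_0,T)$ define
\begin{align*}
\xi^1_t&=B^1_t-\int_t^TB^1_u\,(d-1)\kappa(u)e^{-(d-1)(\Gamma(u)-\Gamma(t))}du,\\
\xi^j_t&=B^j_t-\int_{t_0}^tB^j_u\,\kappa(u)e^{-(\Gamma(t)-\Gamma(u))}du,\qquad2\le j\le d .
\end{align*}
Differentiation shows that $\frac d{dt}(\xi-B)=\kappa U(\xi)$.

The weight in the first integral has total mass one. Since $\kappa$ is increasing, it gives mass at most $e^{-\kappa(t)r}$ to $\{u>t+r\}$. Hence $|\xi^1_t|\le C(\omega)\kappa(t)^{-h}$. For the other components, let $t$ be so close to $T$ that $t-\tau\ge t_0$. Then $\kappa(u)\ge\kappa(t)/4$ on $[t-\tau,t]$. The second weight has total mass $1-e^{-\Gamma(t)}\ge1-e^{-\kappa(t)\tau/4}$, and it gives mass at most $e^{-\kappa(t)r/4}$ to $\{u<t-r\}$ for $r\le\tau$. Altogether
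\[
|\xi_t|\le C(\omega)\left(\kappa(t)^{-h}+e^{-\kappa(t)\tau/4}\right)=o(\tau^a),
\]
because $h(2a+\varepsilon)>a$ and $2a+\varepsilon>1$.

By (\ref{eq:core}), $X=c+\xi$ is a trajectory on $[t_1,T)$ for some $t_1=t_1(\omega)<T$, and $|X_t|\to\infty$. By (i) it extends backwards to a trajectory on $[0,T)$.
\end{proof}

We can now answer the question raised in the introduction.

\begin{thm}\label{thm:flow}
Let $d\ge2$ and $p,l,q\in[1,\infty]$ with $(l,q)\ne(\infty,d)$. Consider the class of divergence-free fields in $L^1(0,T;W^{1,p}(\rd))\cap L^l(0,T;L^q(\rd))$.
\begin{description}
\item[(1)] Suppose $p>d$ or $\frac1l+\frac dq\le1$. For any $b$ in the class and any almost everywhere stochastic flow $X$ of (\ref{eq:sde}), the random variable
\[
X^*=\esssup_{x\in\rd}\sup_{t\in[0,T]}|X_t(x)-x|
\]
is almost surely finite, and
\[
\lim_{\lambda\to\infty}\lambda^{-2}\log\PP(X^*>\lambda)=-\frac1{2T}.
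\]
\item[(2)] Suppose $p\le d$ and $\frac1l+\frac dq>1$. There is a $b$ in the class that has a unique almost everywhere stochastic flow $X$, and almost surely there is a point $x^*\in\rd$ such that
\[
\esssup_{|x-x^*|<r}\sup_{t\in[0,T]}|X_t(x)|=\infty\qquad\text{for every }r>0 .
\]
\end{description}
\end{thm}

\begin{proof}
(1) Let $B^*=\sup_{t\le T}|B_t|$. Almost every path of the flow is a trajectory, so $|X^*-B^*|\le D$ almost surely.

If $p>d$ or $q=\infty$, then $b\in L^1(0,T;L^\infty(\rd))$, and $D$ is bounded by a constant for a suitable representative of $b$. Otherwise $d<q<\infty$ and $l\ge q/(q-d)$, so $b\in L^{q/(q-d)}(0,T;L^q(\rd))$. Then Theorem \ref{thm:all} applies, with $2q/d>2$; if $b=0$ almost everywhere we take the representative $b=0$. In all cases $\lambda^{-2}\log\PP(D>\lambda)\to-\infty$.

For $0<\varepsilon<1$ we have
\[
\PP(B^*>(1+\varepsilon)\lambda)-\PP(D>\varepsilon\lambda)\le\PP(X^*>\lambda)\le\PP(B^*>(1-\varepsilon)\lambda)+\PP(D>\varepsilon\lambda).
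\]
Since $\lambda^{-2}\log\PP(B^*>\lambda)\to-\frac1{2T}$, the claim follows by letting $\varepsilon\to0$.

(2) Take $b$ from Proposition \ref{prop:blow}. By (i), for every $\omega$ the trajectories on $[0,T)$ are unique and form a flow $X_t(x)$ of volume preserving diffeomorphisms. By (ii),
\[
\int_{\rd}\int_0^T|b(t,X_t(x))|\,dt\,dx=\|b\|_{1,1}<\infty .
\]
So for almost every $x$ the trajectory extends continuously to $t=T$, and the density bound passes to the limit by Fatou's lemma. Thus $X$ is an almost everywhere stochastic flow, and any other coincides with it almost everywhere.

Let $x^*$ be the initial point of the trajectory in (iii). Given $\lambda$, choose $t<T$ with $|X_t(x^*)|>\lambda$. As $X_t$ is continuous in $x$, we have $|X_t(x)|>\lambda$ on a neighbourhood of $x^*$. Since $\lambda$ is arbitrary, the essential supremum is infinite on every ball around $x^*$.
\end{proof}

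\end{document}
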